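# The Price of Routing Robustness in a Mixture-of-Experts Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse Mixture-of-Experts (MoE) layer can memorize in proportion to its total size, provided that tokens reach the experts trained on them. We determine how much of this capacity survives distribution shift and misrouting. We study one additive layer that stores Gaussian keys with long random labels and receives $\rho$-correlated copies of the keys. As the number of experts $E$ grows, we find the limiting optimal squared loss, apart from two boundary cases.

The lower bound holds in every dimension, for all routers, experts and training rules whose activation-weighted credit is $E^{o(1)}$. No credit condition is needed for top-1 routing, or when $k$ experts are drawn from at least $2k$ candidates without renormalizing the gates. In sufficiently high dimension, a linear router with ReLU experts attains the bound. There, with $E^{o(1)}$ candidates and a router holding $o(\log E)$ nats per example, capacity is $(\text{active size})^{1-\rho^2}(\text{total size})^{\rho^2}$ up to a factor $E^{o(1)}$. Restoring the full capacity exponent takes $(\rho^{-2}-1+o(1))\log E$ router nats per example. The main tool is an entropy inequality that contains both Gaussian hypercontractivity and the linear form of Courtade's strong entropy power inequality.

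## 1 Introduction

Sparse models are attractive because they separate what a network stores from what it computes on each token. On clean memorization tasks, the capacity of an MoE follows its total parameter count (Jelassi et al., 2025).

That conclusion depends on correct routing. Teng, Li and Wen (2026) observe that distribution shift and imperfect gating send tokens to plausible experts that are poorly trained for them. Their method, DRMoET, upweights experts with high attributed loss and reduces the excess loss under forced misrouting by 4.3%. Their theory establishes convergence to stationarity. It leaves open how much robustness any objective could deliver, and at what cost in capacity.

A layer has three remedies. It can teach each example to more experts, activate more experts, or train its router to keep the examples away from routing boundaries. The last is the hardest to analyze. As Teng et al. emphasize, the groups in an MoE are endogenous: the partition is itself learned from the data. Conditional on a trained router, Gaussian keys are no longer Gaussian, so Gaussian expansion inequalities do not apply directly.

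In this work, we determine the exchange rate between the three remedies in a Gaussian memorization model. Theorem 4.1 gives the limiting optimal loss of a single layer with long labels and subpolynomial credit. Its lower bound holds in every dimension, and its construction requires high dimension. Theorem 4.2, the entropy inequality behind the lower bound, quantifies how far learning can improve a partition.

Within this model, robustness obtained only by improving non-top experts costs a power of $E$ in capacity unless polynomially many experts are active. The same robustness costs $O(\log E)$ nats per example when the router supplies it.

## 2 Related work

We review MoE theory first, followed by the two areas that supply the closest mathematical results.

**Mixture-of-Experts capacity and robustness.** Jelassi et al. (2025) and Wong et al. (2026) analyze memorization and load balance for unperturbed Gaussian inputs. Sun et al. (2026) compare dense and routed linear predictors under feature noise. Khalesi and Deylam Salehi (2026) constrain the information that a gate transmits about a token. We instead constrain what the router has learned about the training set.

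**Near-neighbor search.** Our task is a Gaussian version of the random instance of Panigrahy et al. (2010). With an untrained router and no forced misrouting, our threshold is the time–space curve of Andoni et al. (2017), and our construction uses their asymmetric filters. Their lower bounds cover structures that store lists of points, and general structures making one or two probes. Ours permits arbitrary expert encodings and polynomially many active experts, whose outputs are added. Andoni and Razenshteyn (2016) prove lower bounds for data-dependent hash functions with sublinear description length. We resolve the range of $\Theta(\log E)$ nats per key, where learning changes the exponent.

**Entropy inequalities.** Nelson's (1973) hypercontractivity, in the mutual-information form of Nair (2014), allows any auxiliary variable but requires a Gaussian input. Courtade's (2016) inequality allows any input but requires the auxiliary variable to depend only on the channel output. A trained top-$k$ router needs both freedoms. To our knowledge, Theorem 4.2 is new.

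Its proof combines the telescoping argument of Csiszár and Körner (1978) with small Gaussian increments, in the spirit of Gross (1975) and Lehec (2013). We also adapt conditioning ideas from correlation rounding (Raghavendra and Tan, 2012) and strong converses (Tyagi and Watanabe, 2020).

## 3 Preliminaries

This section defines the layer, its errors and the scaling regime. Logarithms are natural, and $\gamma$ denotes standard Gaussian measure in any dimension.

### 3.1 MoE Layers with Information Budgets

The training set consists of $N$ independent pairs $(x_j,y_j)$. The key $x_j$ is standard Gaussian in $\mathbb R^d$. The label $y_j$ is independent of it and uniform on $\{\pm m^{-1/2}\}^m$.

A training rule maps this set to a shared state $\omega$ and expert states $\theta_1,\dots,\theta_E$. The shared state takes at most $e^R$ values, and each expert state takes at most $e^B$ values. The budget $R$ covers the router and any other shared parameters.

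Given a token $q$, the router proposes a set $S(q;\omega)\subseteq[E]$ of $K$ candidates. A subset $T$ of $k$ candidates is executed, producing
$$
\mathbf o=\sum_{i\in T}u_i(q,T;\omega,\theta_i)\in\mathbb R^m .
$$
The training rule and the maps $S$ and $u_i$ are arbitrary measurable functions. In a standard layer, $u_i=p_i\,\mathrm{FFN}_i(q)$. Thus $|u_i|$ is the activation-weighted credit of Teng et al.

### 3.2 Distribution Shift and Misrouting

Fix $\rho\in(0,1)$ and put $\sigma=\sqrt{1-\rho^2}$. At test time, choose $J$ uniformly from $[N]$ and set
$$
(X,Y)=(x_J,y_J),\qquad Q=\rho X+\sigma Z,
$$
where $Z\sim\gamma$ is independent. The executed set $T$ is a uniformly random $k$-subset of $S(Q;\omega)$. The case $K=k$ is ordinary top-$k$ routing, while $K>k$ is a randomized forced-misrouting probe.

The loss is $\mathcal L=\mathbb E|Y-\mathbf o|^2$, averaged also over the training set. The zero output has loss $1$.

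### 3.3 Standing Assumptions

All limits are taken as $E\to\infty$.

**(A1) Routing.** $E/K=E^{\alpha+o(1)}$ and $k=E^{\beta+o(1)}$, with $\alpha>0$ and $1\le k\le K$.

**(A2) Budgets.** For some $\delta\in\mathbb R$ and $r\in[0,\infty)$,
$$
\frac kK\cdot\frac{EB}{Nm}=E^{\delta+o(1)},\qquad \frac{R}{N\log E}\to r .
$$
Thus $\delta$ measures spare expert storage, after discounting by $k/K$.

**(A3) Long labels.** $m/\log(NE)\to\infty$ and $B\ge2m$.

**(A4) Admissible layers.** Fix a sequence $8\le\Lambda=E^{o(1)}$. At least one of the following holds:

- $k=1$;
- $K\ge2k$ and the contributions $u_i$ do not depend on $T$;
- $\mathbb E\sum_{i\in T}|u_i|^2\le\Lambda$.

The third case includes renormalized softmax gates whenever expert outputs have norm at most $\sqrt\Lambda$.

**(A5) High dimension, for the construction only.** $d\ge m+E+N\log^2E$.

## 4 Method

We describe a layer that combines the three remedies, and then state its optimality.

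### 4.1 Group-then-Filter Routing

A trained classifier first selects one of $n$ groups of experts. An untrained filter then selects candidates within that group, and replication absorbs the filter's errors.

Put $F=\lfloor E/n\rfloor$ and index the experts in use by $(\nu,i)\in[n]\times[F]$. Let $x',x'',x'''$ be disjoint coordinate blocks of lengths $d_1,F,m$. With $c_0=\rho\sqrt{2/\pi}$, let $\varphi$ be the linear ramp from $0$ at $c_0/3$ to $1$ at $2c_0/3$. It is a difference of two ReLUs.

> **Algorithm 1: Group-then-filter layer**
>
> **Require:** group count $n$, number of retained examples $N_1$, threshold $s$, normalizer $M\ge1$.
>
> 1. Choose $W\in\mathbb R^{n\times d_1}$ from a fixed codebook, and an assignment $\pi:[N_1]\to[n]$, as in Lemma A.5. The shared state is the index of $W$.
> 2. Give expert $(\nu,i)$ the list of pairs $(\operatorname{sign}x_j''',y_j)$ with $\pi(j)=\nu$ and $x''_{j,i}\ge s$. Empty any list longer than $B/(2m)$.
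> 3. On token $q$, select the group maximizing $(Wq')_\nu$. Propose its $K$ experts with the largest $q_i''$.
> 4. Give each executed expert gate $1/k$ and output
> $$\mathrm{FFN}_{\nu,i}(q)=\frac kM\sum_{j\text{ in its list}}y_j\,\varphi\big(\langle\operatorname{sign}x_j''',q'''\rangle/m\big).$$

### 4.2 Optimality Guarantees

For $\delta>0$, define
$$
r_*=\frac{\sigma^2\alpha-\big(\sqrt\delta+\rho\sqrt\beta\big)^2}{\rho^2}.
$$
Set
$$
\mathcal L_*=
\begin{cases}
1,&\delta<0,\\
1-r/r_*,&\delta>0,\ r_*>0,\ r\le r_*,\\
0,&\delta>0,\ r>r_*.
\end{cases}
$$
This covers all cases except $\delta=0$ and $r=r_*=0$, which we exclude.

**Theorem 4.1 (Optimal loss under shift and misrouting).** *Assume (A1)–(A3).*

1. *In every dimension, every sequence of layers satisfying (A4) has $\liminf\mathcal L\ge\mathcal L_*$.*
2. *Under (A5), some sequence of layers satisfying (A4) has $\mathcal L\to\mathcal L_*$. These layers have linear router logits, softmax gates and one-hidden-layer ReLU experts. If $r_*<0$, then $d\ge m+E$ suffices.*

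For random vectors, write $D(A)=\mathrm{KL}(P_A\|\gamma)$ and $D(A\mid C)=\mathbb E\,\mathrm{KL}(P_{A|C}\|\gamma)$. The next result is independent of the MoE model.

**Theorem 4.2 (Hypercontractivity for arbitrary inputs).** *Let $X,Z\in\mathbb R^d$ satisfy $D(X,Z)<\infty$, and let $U$ be a finite-valued variable with any dependence on them. Put $Q=\rho X+\sigma Z$, $\kappa=D(Z\mid X)$ and*
$$
\Delta=\sigma^{-2}\Big(\rho\sqrt{D(X,Z)-D(Q)}+\sqrt\kappa\Big)^2-D(Q).
$$
*If*
$$
0<\lambda\le1\le\mu,\qquad \rho^2/\lambda+\sigma^2/\mu\le1, \tag{1}
$$
*then*
$$
I(U;X)\le\lambda I(U;Q)+\mu\big(I(U;X\mid Q)+\kappa\big)+(1-\lambda)\Delta. \tag{2}
$$

When $Z$ is independent standard Gaussian noise, $\kappa=0$. In that case $\sigma^2\Delta=\rho^2D(X)-D(Q)$ is the deficit in the linear entropy power inequality. If $X\sim\gamma$ as well, then $\Delta=0$ and (2) is Nelson's inequality in mutual-information form. If instead $I(U;X\mid Q)=0$, letting $\mu\to\infty$ and $\lambda\downarrow\rho^2$ gives the linear form of Courtade's inequality:
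$$
I(U;X)\le\rho^2I(U;Q)+\rho^2D(X)-D(Q).
$$

Both theorems are proved in Appendix A.

## 5 Routing Robustness Analysis

The following statements specialize Theorem 4.1 and assume (A1)–(A5).

**A geometric-mean law.** Suppose $K=E^{o(1)}$ and $R=o(N\log E)$. Then $\alpha=1$ and $\beta=r=0$, and the optimal loss jumps between $1$ and $0$ at $\delta=\sigma^2$. The threshold on the number of label bits is therefore
$$
Nm=E^{o(1)}\,(kB)^{1-\rho^2}(EB)^{\rho^2}.
$$
At $\rho^2=1/2$, this is the geometric mean of active and total size.

**When shift is free.** Suppose $K=kE^{o(1)}$, so that $\alpha=1-\beta$. Vanishing loss is attainable at every positive redundancy exponent $\delta$ if and only if
$$
\beta+\rho^2r\ge1-\rho^2 .
$$
An untrained router needs at least $E^{1-\rho^2-o(1)}$ active experts. A top-1 router needs $(\rho^{-2}-1+o(1))\log E$ nats per example. Between these extremes the exponents trade linearly.

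**Forced misrouting.** In the limiting formula, misrouting among $K$ candidates has the same effect as keeping only $Ek/K$ experts. No finite $r$ removes this cost.

## 6 Discussion

**Router information is the cheaper resource.** The lower bound applies to every training objective, including expert-level reweighting. It also bounds the worst-case loss over any ambiguity set containing our Gaussian shift. With few active experts and an untrained router, robustness requires expert storage equivalent to $E^{1-\rho^2-o(1)}$ copies of each label. Under (A3) and (A5), a trained router removes that overhead using a vanishing fraction of the information in one copy.

**Limitations.** The result concerns one additive layer. Upstream parameters can be charged to $R$, but nonlinear processing of the sum is not covered, and adaptive memory access is known to beat list-based trade-offs (McCauley, 2024). We do not know whether (A4) can be dropped or whether the lower bound is tight in low dimension. The construction searches an exponentially large fixed codebook and charges only for the selected index. We do not claim that gradient training finds it. Factors $E^{o(1)}$ may matter at current expert counts, and we report no experiments.

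## Conclusion

For a single admissible layer with high-dimensional Gaussian keys and long random labels, we found the limiting optimal loss under shift and misrouting, outside two boundary cases. One formula relates replication, active computation and router information. It identifies when better training could improve robustness and when the layer needs a larger budget.

## Appendix A: Analysis of Robust Routing

We first prove the entropy inequality. We then derive the lower bound and analyze Algorithm 1.

### A.1 The entropy inequality

Let $f_u(x,z)$ be the density of $(U,X,Z)$ with respect to counting measure times $\gamma$. Every term in (2) is a continuous function of integrals $\int\phi\log\phi\,d\gamma$, where $\phi$ is a marginal of some $f_u$ or of $\sum_uf_u$.

Replace $f_u$ by $\min(f_u,C)$ and renormalize. As $C\to\infty$, these integrals converge by dominated convergence. For bounded densities, they are continuous under uniformly bounded $L^1(\gamma)$ convergence. After Ornstein–Uhlenbeck smoothing and mixing with a constant, we may therefore assume that each $f_u$ is bounded above and below by positive constants and has bounded first and second derivatives.

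Under a reference law $P_0$, let $(X_t,Z_t)_{t\le n}$ be independent standard Gaussian vectors in $\mathbb R^{2d}$. Set
$$
X=n^{-1/2}\sum_tX_t,\qquad Z=n^{-1/2}\sum_tZ_t,\qquad Q_t=\rho X_t+\sigma Z_t .
$$
Give $U$ and these vectors the joint density $f_u(X,Z)$ relative to counting measure times $P_0$. This realizes the given law of $(U,X,Z)$. Define
$$
V_t=(X_{<t},Q_{>t}),\qquad (v_t^X,v_t^Z)=\mathbb E[(X_t,Z_t)\mid V_t,U].
$$
For any such pair of sequences, write $v^Q=\rho v^X+\sigma v^Z$ and $v^\perp=\sigma v^X-\rho v^Z$. We use the norm $\|w\|^2=\frac12\sum_t\mathbb E|w_t|^2$.

**Lemma A.1 (Hybrid expansion).** *Up to errors $O(n^{-1/2})$,*
$$
D(X\mid U)-D(Q\mid U)=\|v^X\|^2-\|v^Q\|^2, \tag{3}
$$
$$
D(Q\mid U)\le\|v^Q\|^2, \tag{4}
$$
$$
D(Z\mid X,U)\ge\|v^Z\|^2. \tag{5}
$$

*Proof.* Given $V_t$ and $U=u$, the $\gamma$-density of $\zeta=(X_t,Z_t)$ is proportional to an average of functions $f_u(w+\zeta/\sqrt n)$. By Taylor's theorem it equals
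$$
1+\langle b,\zeta\rangle+\mathcal R(\zeta),\qquad |b|\le Cn^{-1/2},\quad|\mathcal R(\zeta)|\le C(1+|\zeta|^2)/n .
$$
Here $C$ depends only on the densities and on $d$. The conditional mean is $b+O(1/n)$.

Let $\Pi$ have orthonormal rows. The density of $\Pi\zeta$ is $1+\psi$, where $\psi$ differs from $\langle\Pi b,\cdot\rangle$ by $O(1/n)$ in $L^3(\gamma)$. For $\psi\ge-1$ we have $(1+\psi)\log(1+\psi)=\psi+\psi^2/2+O(|\psi|^3)$. Hence
$$
D(\Pi\zeta\mid V_t,U)=\tfrac12\mathbb E|\Pi(v_t^X,v_t^Z)|^2+O(n^{-3/2}). \tag{6}
$$

Given $U$, the $\gamma$-density of $X_{1:n}$ depends only on $X$, so $D(X_{1:n}\mid U)=D(X\mid U)$. The same holds for $Q$ and for $(X,Z)$. The chain rule gives
$$
D(X_{\le t},Q_{>t}\mid U)-D(X_{<t},Q_{\ge t}\mid U)=D(X_t\mid V_t,U)-D(Q_t\mid V_t,U).
$$
Summing over $t$ and applying (6) proves (3).

Further conditioning increases $D$, by convexity. Therefore
$$
D(Q\mid U)=\sum_tD(Q_t\mid Q_{>t},U)\le\sum_tD(Q_t\mid V_t,U),
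$$
which proves (4). Finally, $(X_t,V_t)$ is a function of $(X_{1:n},Z_{>t})$, so
$$
D(Z\mid X,U)=\sum_tD(Z_t\mid X_{1:n},Z_{>t},U)\ge\sum_tD(Z_t\mid X_t,V_t,U).
$$
The last summand equals $D(X_t,Z_t\mid V_t,U)-D(X_t\mid V_t,U)$. Applying (6) twice proves (5). ∎

*Proof of Theorem 4.2.* We omit errors that vanish as $n\to\infty$. Write $v=\bar v+\xi$, where $\bar v_t=\mathbb E[v_t\mid V_t]$. In each of the four components, $\|v\|^2=\|\bar v\|^2+\|\xi\|^2$.

Lemma A.1 also applies with $U$ constant and $\bar v$ in place of $v$. It gives $\|\bar v^Z\|^2\le\kappa$ and
$$
\|\bar v^\perp\|^2=\|\bar v^X\|^2-\|\bar v^Q\|^2+\|\bar v^Z\|^2\le D(X,Z)-D(Q).
$$
Since $\sigma\bar v^Q=\rho\bar v^\perp+\bar v^Z$, we obtain $\|\bar v^Q\|^2\le\Delta+D(Q)$. Combining this with (4) and $D(Q\mid U)=D(Q)+I(U;Q)$ yields
$$
\|\xi^Q\|^2\ge I(U;Q)-\Delta. \tag{7}
$$

Subtracting the two versions of (3) gives
$$
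I(U;X)-I(U;Q)=\|\xi^X\|^2-\|\xi^Q\|^2. \tag{8}
$$
By (5), $\|\xi^Z\|^2\le\kappa+I(U;Z\mid X)$. Adding (8), we get
$$
\|\xi^\perp\|^2\le\kappa+I(U;X,Z)-I(U;Q)=\kappa+I(U;X\mid Q). \tag{9}
$$

Now $\xi^X=\rho\xi^Q+\sigma\xi^\perp$. Cauchy–Schwarz and (1) imply $\|\xi^X\|^2\le\lambda\|\xi^Q\|^2+\mu\|\xi^\perp\|^2$. Thus (8) is at most $-(1-\lambda)\|\xi^Q\|^2+\mu\|\xi^\perp\|^2$. Substituting (7) and (9) proves (2). ∎

### A.2 Reaching a competent expert

In the next lemma, $a_i(x)$ represents the competence of expert $i$ on key $x$.

**Lemma A.2 (Coverage).** *Let $X$ have $\gamma$-density $f$, let $Z\sim\gamma$ be independent, and let $S(Q)\subseteq[E]$ have size $K$. Suppose the functions $a_i:\mathbb R^d\to[0,1]$ vanish where $f>e^s$, with $s\ge0$, and satisfy $\mathbb Ea_i(X)\le1/G$. For $\tau>0$, let*
$$
\mathcal H=\Big\{\sum_{i\in S(Q)}a_i(X)\ge\tau\Big\}.
$$
*If $\Pr(\mathcal H)=e^{-\kappa}>0$, then for all $\lambda,\mu$ satisfying (1),*
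$$
\log G\le\lambda\log\frac EK+\mu\log\frac K\tau+(1+\mu)\kappa+\frac{1-\lambda}{\sigma^2}\big(\rho\sqrt{s+\kappa}+\sqrt\kappa\big)^2 .
$$

*Proof.* Condition on $\mathcal H$, and choose $U\in S(Q)$ with probability proportional to $a_U(X)$. All quantities below refer to this new law.

The $\gamma$-density of $(X,Z)$ is at most $e^{s+\kappa}$, so $D(X,Z)\le s+\kappa$. Its divergence from the original law is $\kappa$, so the chain rule gives $D(Z\mid X)\le\kappa$.

Put $H_0=H(U\mid X,Z)$. By the choice of $U$,
$$
H_0\ge\log\tau-\mathbb E\log a_U(X)\ge\log\tau .
$$
Under the product of the new marginals of $U$ and $X$, the mean of $a_U(X)$ is at most $e^\kappa/G$. The variational formula for relative entropy therefore gives
$$
I(U;X)\ge\mathbb E\log a_U(X)+\log G-\kappa\ge\log(G\tau)-H_0-\kappa .
$$
On the other hand, $H(U)\le\log E$ and $H(U\mid Q)\le\log K$. Hence
$$
\begin{aligned}
\lambda I(U;Q)+\mu I(U;X\mid Q)&=\lambda I(U;X,Z)+(\mu-\lambda)I(U;X\mid Q)\\
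&\le\lambda\log(E/K)+\mu\log K-\mu H_0 .
\end{aligned}
$$
Insert these bounds into (2) and use $(\mu-1)H_0\ge(\mu-1)\log\tau$. ∎

### A.3 From expert states to competence

**Lemma A.3 (Misrouting controls credit).** *A layer satisfying (A4) and $\mathcal L\le1$ has $\mathbb E|\mathbf o|^2\le4$ and $\mathbb E\sum_{i\in T}|u_i|^2\le\Lambda$.*

*Proof.* The first claim is the triangle inequality. It implies the second when $k=1$. In the second case of (A4), expanding the square gives
$$
\mathbb E_T|\mathbf o|^2=\frac{K-k}{K-1}\,\mathbb E_T\sum_{i\in T}|u_i|^2+\frac{k(k-1)}{K(K-1)}\Big|\sum_{i\in S}u_i\Big|^2 .
$$
The first coefficient is at least $1/2$, so the mean squared credit is at most $8$. The third case of (A4) is the claim itself. ∎

A small expert can be very informative given $\omega$. For example, it might hold a decryption key for $\omega$. The next lemma absorbs such experts into the shared state.

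**Lemma A.4 (Absorbing informative experts).** *There is a finite-valued function $\Omega$ of the training set, which determines $\omega$, such that*
$$
I(X,Y;\Omega)\le(r+o(1))\log E
$$
*and, for every expert $i$ and every value $w$ of positive probability,*
$$
I(X,Y;\theta_i\mid\Omega=w)\le\frac{B\log E}{N}.
$$

*Proof.* The pair $(X,Y)$ is independent of $J$, and the training pairs are independent. Thus any finite-valued function $\Omega$ of the training set satisfies
$$
I(X,Y;\Omega)\le\frac1N\sum_jI(x_j,y_j;\Omega)\le\frac{H(\Omega)}N. \tag{10}
$$

Start a transcript with $\omega$. While some $i$ violates the desired bound conditional on the current value of the transcript, append $\theta_i$ for the least such $i$. No expert is appended twice. Let $\Omega$ be the final transcript and $\bar n$ the expected number of appended states.

Each index is determined by the preceding transcript. The chain rule gives
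$$
H(\Omega)\le R+B\bar n,\qquad I(X,Y;\Omega)\ge\bar nB\log E/N .
$$
By (10), $B\bar n\le R/(\log E-1)$. A second application of (10) completes the proof. ∎

### A.4 The lower bound

Put $g=\alpha+\beta-\delta$, so that $Nm/B=E^{g+o(1)}$. We use the identity
$$
h+\big(\rho\sqrt{\alpha-h}+\sigma\sqrt\beta\big)^2=\alpha+\beta-\big(\sigma\sqrt{\alpha-h}-\rho\sqrt\beta\big)^2. \tag{11}
$$

*Proof of Theorem 4.1(1).* We may assume that $\mathcal L\le1$ and $\mathcal L_*>0$.

**Step 1: Multipliers.** If $\delta<0$, fix any $r_0>0$. If $\delta>0$, fix $r_0\in(0,r_*)$. Put $h=\rho^2r_0/\sigma^2$. We claim that some $\lambda,\mu$ satisfying (1) obey
$$
\lambda\alpha+\mu\beta+(1-\lambda)h<g. \tag{12}
$$

For $\delta<0$, take $\lambda=\mu=1$. For $\delta>0$, put $a=\alpha-h$. Then $\sigma\sqrt a-\rho\sqrt\beta>\sqrt\delta$, so (11) is less than $g$. Take $b$ slightly larger than $\beta$ and set
$$
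\lambda=\frac{\rho(\rho\sqrt a+\sigma\sqrt b)}{\sqrt a},\qquad
\mu=\frac{\sigma(\rho\sqrt a+\sigma\sqrt b)}{\sqrt b}.
$$
These satisfy (1), since $\rho\sqrt b\le\sigma\sqrt a$. The left side of (12) is at most $h+(\rho\sqrt a+\sigma\sqrt b)^2<g$.

**Step 2: Examples about which the shared state knows little.** Take $\Omega$ from Lemma A.4, and let $f_w$ be the $\gamma$-density of $X$ given $\Omega=w$. Put $\ell=\min\{\log^2E,\sqrt{m\log E}\}$. Then $\ell/\log E\to\infty$ and $\ell/m\to0$. Define
$$
\mathcal G=\big\{f_\Omega(X)\le E^{r_0},\quad 2^mP(Y\mid X,\Omega)\le e^\ell\big\}.
$$
The logarithms of these two likelihood ratios have means $I(X;\Omega)$ and $I(Y;\Omega\mid X)$. Their negative parts have mean at most $1$, since $t\log(1/t)\le1$. Markov's inequality and Lemma A.4 give
$$
\Pr(\mathcal G)\ge1-r/r_0-o(1). \tag{13}
$$

**Step 3: Competence.** Set
$$
\begin{aligned}
\widetilde Y&=Y\mathbf 1_{\mathcal G},& b_0&=\mathbb E[\widetilde Y\mid X,\Omega],\\
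b_i&=\mathbb E[\widetilde Y\mid X,\Omega,\theta_i]-b_0,& a_i&=\mathbb E\big[|b_i|^2\mid X,\Omega\big].
\end{aligned}
$$
Each $a_i$ lies in $[0,1]$ and vanishes where $f_\Omega(X)>E^{r_0}$.

For every unit vector $v$, Hoeffding's inequality and the definition of $\mathcal G$ give
$$
\Pr\big(|\langle v,\widetilde Y\rangle|>t\mid X,\Omega\big)\le\min\{1,2e^{\ell-mt^2/2}\}.
$$
Thus $\langle v,\widetilde Y\rangle$ is conditionally sub-Gaussian at scale $\sqrt{\ell/m}$. For an absolute constant $C$ and all real $t$,
$$
|b_0|^2\le C\ell/m,\qquad \log\mathbb E\big[e^{t\langle v,\widetilde Y-b_0\rangle}\mid X,\Omega\big]\le Ct^2\ell/m .
$$
The variational formula, optimized over $t$ and $v$, now gives
$$
|b_i|^2\le\frac{4C\ell}m\,\mathrm{KL}\big(P_{Y|X,\Omega,\theta_i}\,\|\,P_{Y|X,\Omega}\big).
$$
By Lemma A.4, uniformly in $i$ and $w$,
$$
\mathbb E[a_i\mid\Omega=w]\le\frac{4C\ell B\log E}{Nm}=E^{-g+o(1)} .
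$$

**Step 4: Competent experts are rarely proposed.** Put $\eta=1/(\Lambda\log E)$ and
$$
\mathcal H=\Big\{\sum_{i\in S(Q;\omega)}a_i\ge\eta K/k\Big\}.
$$
Suppose $\Pr(\mathcal H\mid\Omega=w)=E^{-t}>0$. Apply Lemma A.2 conditional on $\Omega=w$ and divide by $\log E$. Uniformly in $w$,
$$
g\le\lambda\alpha+\mu\beta+(1+\mu)t+\frac{1-\lambda}{\sigma^2}\big(\rho\sqrt{r_0+t}+\sqrt t\big)^2+o(1).
$$
By (12) and continuity, $t$ is bounded below by a positive constant for all large $E$. Hence $\Pr(\mathcal H)\to0$.

**Step 5: The loss.** Given $(X,\Omega)$, the pair $(Z,T)$ is independent of $(Y,\theta_1,\dots,\theta_E)$. The event $\mathcal H$ is determined by $(X,Z,\Omega)$, and $u_i$ is determined by $(X,Z,T,\Omega,\theta_i)$. Therefore
$$
\begin{aligned}
\mathbb E\big[\langle\widetilde Y-b_0,\mathbf o\rangle\mathbf 1_{\mathcal H^c}\big]
&=\mathbb E\Big[\mathbf 1_{\mathcal H^c}\sum_{i\in T}\langle b_i,u_i\rangle\Big]\\
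&\le\sqrt\Lambda\,\Big(\mathbb E\Big[\mathbf 1_{\mathcal H^c}\frac kK\sum_{i\in S}a_i\Big]\Big)^{1/2}
\le\sqrt{\Lambda\eta}=o(1),
\end{aligned}
$$
by Cauchy–Schwarz and Lemma A.3. Also $\mathbb E|\langle b_0,\mathbf o\rangle|\le2\sqrt{C\ell/m}=o(1)$. Since $|Y|=1$, (13) gives
$$
\mathcal L\ge\Pr(\mathcal G\cap\mathcal H^c)-2\,\mathbb E\big[\langle\widetilde Y,\mathbf o\rangle\mathbf 1_{\mathcal H^c}\big]\ge1-r/r_0-o(1).
$$
Let $r_0\uparrow r_*$ when $\delta>0$, and $r_0\to\infty$ when $\delta<0$. ∎

### A.5 The two routing stages

Call $\pi:[N_1]\to[n]$ *balanced* if every group has at most $2N_1/n$ members.

**Lemma A.5 (Trained grouping).** *Fix $c>\sigma^2/\rho^2$. Suppose that $n\to\infty$, $n\le N_1$ and $nd_1/(N_1\log n)\to\infty$. There is a codebook of at most $\exp(cN_1\log n)$ matrices in $\mathbb R^{n\times d_1}$, each with distinct rows, with the following property. From $N_1$ independent Gaussian keys one can choose a codeword $W$ and a balanced $\pi$ such that, for uniform $J\in[N_1]$,*
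$$
\Pr\big(\arg\max_\nu\,(W(\rho x_J+\sigma Z))_\nu=\pi(J)\big)\to1 .
$$

*Proof.* Choose $\sigma^2/\rho^2<c_1<c_2<c$ and put $b^2=2(1+c_1)\log n$. For balanced $\pi$, let $A_\pi$ have rows $(b/\sqrt{d_1})\sum_{\pi(j)=\nu}x_j$.

First take $W=A_\pi+\zeta$, with $\zeta$ a standard Gaussian matrix, and let $q=\rho x_j+\sigma Z$. Given $(x_j,q)$, the scores $(Wq)_\nu/|q|$ are independent Gaussians with variances $1+O(b^2N_1/(nd_1))=1+o(1)$. Their means vanish except at $\nu=\pi(j)$, where the mean is
$$
\frac{b\langle x_j,q\rangle}{\sqrt{d_1}\,|q|}=(\rho+o_P(1))\,b .
$$
The other scores are at most $(1+o_P(1))\sqrt{2\log n}$. Since $\rho^2(1+c_1)>1$, the error probability is at most some $\varepsilon\to0$, uniformly in $j$ and $\pi$.

For fixed keys, let $\mathcal W_\pi$ be the set of matrices whose error for $\pi$, averaged over $J$ and $Z$, is at most $\sqrt\varepsilon$. Call $\pi$ *useful* if
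$$
\Pr\nolimits_\zeta(A_\pi+\zeta\in\mathcal W_\pi)\ge\tfrac12,\qquad \tfrac12|A_\pi|^2\le(1+c_2)N_1\log n,
$$
where $|\cdot|$ is the Frobenius norm. The first condition holds with probability $1-o(1)$ by Markov's inequality. So does the second, because $|A_\pi|^2$ has mean $b^2N_1$ and variance at most $2b^4N_1^2/d_1$. Thus, with probability $1-o(1)$, at least half of the balanced assignments are useful.

For useful $\pi$, a Gaussian change of measure and the bound $\Pr(\langle A_\pi,\zeta\rangle>2|A_\pi|)\le1/4$ give
$$
\gamma(\mathcal W_\pi)\ge\tfrac14\exp\big(-\tfrac12|A_\pi|^2-2|A_\pi|\big).
$$
There are at least $N_1!/(2N_1/n)^{N_1}\ge(n/2e)^{N_1}$ balanced assignments.

If $W\in\mathcal W_\pi$, then for all but $2\sqrt\varepsilon N_1$ keys, $\pi(j)$ is the unique group that $W$ selects with probability greater than $1/2$. Each $W$ therefore lies in at most $2^{N_1}n^{2\sqrt\varepsilon N_1}$ of the sets $\mathcal W_\pi$. Combining these estimates, with probability $1-o(1)$ over the keys,
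$$
\gamma\Big(\bigcup_{\pi\text{ balanced}}\mathcal W_\pi\Big)\ge\exp\big(-(c_2+o(1))N_1\log n\big).
$$
A codebook of $\lfloor\exp(cN_1\log n)\rfloor$ independent Gaussian matrices meets this union with probability $1-o(1)$. Fix one such codebook by averaging. ∎

Let $\bar\Phi$ denote the standard Gaussian upper tail.

**Lemma A.6 (Untrained filtering).** *Suppose that $F/K=E^{a+o(1)}$ with $a>0$, and $k=E^{\beta+o(1)}\le K$. Let $x\sim\gamma$ in $\mathbb R^F$ and $q=\rho x+\sigma Z$. Let $T$ be a uniform $k$-subset of the indices of the $K$ largest coordinates of $q$. For every*
$$
t<\Gamma(a):=a+\beta-\big(\sigma\sqrt a-\rho\sqrt\beta\big)_+^2,
$$
*there are $s$ and $M\ge1$ such that $\bar\Phi(s)\le E^{-t}$ and the count $C=\#\{i\in T:x_i\ge s\}$ satisfies $\mathbb E(C/M-1)^2\to0$.*

*Proof.* Put $a'=\max\{a,\rho^2(a+\beta)\}$ and $b'=a+\beta-a'$. Then $\sqrt{\Gamma(a)}=\rho\sqrt{a'}+\sigma\sqrt{b'}$. For small fixed $\eta>0$, the threshold $s=(\sqrt{\Gamma(a)}-\eta)\sqrt{2\log E}$ satisfies $\bar\Phi(s)\le E^{-t}$.

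Let $P$ be the value of $\bar\Phi$ at the $(K+1)$-st largest coordinate of $q$, so that $P\sim\mathrm{Beta}(K+1,F-K)$. Given $P$, the count $C$ is binomial with parameters $k$ and $\psi(P)$, where
$$
\psi(p)=\Pr\big(x_1\ge s\mid\bar\Phi(q_1)\le p\big).
$$
Recall that $x_1$ given $q_1$ has law $\mathcal N(\rho q_1,\sigma^2)$.

Suppose $\beta=0$. Since $\mathbb EP=E^{-a+o(1)}$, with probability tending to one we have $\bar\Phi^{-1}(P)\ge(\sqrt a-o(1))\sqrt{2\log E}$. Hence $\psi(P)\to1$ in probability, and $M=k$ works.

Suppose $\beta>0$, and take $\eta<\sigma\sqrt{b'}$. Put $p_0=K/F$, $M=k\psi(p_0)$ and $z=\max\{\bar\Phi^{-1}(p_0),\sqrt{2a'\log E}\}$. Gaussian tail estimates give
$$
M\ge\frac k{p_0}\,\bar\Phi(z)\,\bar\Phi\Big(\frac{s-\rho z}\sigma\Big)=E^{\,b'-(\sqrt{b'}-\eta/\sigma)^2+o(1)}\to\infty .
$$
The function $\psi(p)$ is nonincreasing, while $p\psi(p)$ is nondecreasing. Therefore $|\psi(P)/\psi(p_0)-1|\le|p_0/P-1|$. The beta moments give $\mathbb E(p_0/P)=1$ and $\mathbb E(p_0/P)^2\le K/(K-1)$. Splitting into conditional variance and squared bias,
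$$
\mathbb E(C/M-1)^2\le\frac2M+\frac1{K-1}\to0 . \qquad ∎
$$

### A.6 Attaining the bound

*Proof of Theorem 4.1(2).* If $\mathcal L_*=1$, use the zero output. Otherwise $\delta>0$, and we use Algorithm 1.

**Step 1: Parameters.** If $r_*<0$, take $h=0$, $n=1$, $N_1=N$ and $d_1=0$. No grouping is needed.

If $r_*\ge0$, then $r>0$. Put $h_*=\rho^2r_*/\sigma^2$. We have $\sigma\sqrt{\alpha-h_*}=\sqrt\delta+\rho\sqrt\beta$, so (11) gives $h_*<\min\{\alpha,g\}$. Fix $h\in(h_*,\min\{\alpha,g\})$ and $c>\sigma^2/\rho^2$, and take
$$
n=\lceil E^h\rceil,\qquad N_1=\min\Big\{N,\Big\lfloor\frac R{c\log n}\Big\rfloor\Big\},\qquad d_1=\Big\lceil\frac{N_1}n\log^2E\Big\rceil .
$$
By (A3), $N\ge E^{g+o(1)}$, and $N_1=\Theta(N)$, so eventually $n\le N_1$. Lemma A.5 applies within the shared budget $R$, and
$$
N_1/N\to\min\{1,r/(ch)\}.
$$

In both cases $h+\Gamma(\alpha-h)>g$. Apply Lemma A.6 with $a=\alpha-h$ and some $t\in(g-h,\Gamma(a))$ to obtain $s$ and $M$. The three coordinate blocks fit in dimension $d$. Each expert stores at most $B/(2m)$ entries of $2m$ bits, so it has at most $2^{B+1}\le e^B$ states.

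**Step 2: Experts recognize their keys.** For $j\ne J$, the score $\langle\operatorname{sign}x_j''',Q'''\rangle/m$ has law $\mathcal N(0,1/m)$. For $j=J$, it is an $m^{-1/2}$-Lipschitz function of a standard Gaussian vector, with mean $c_0$: in distribution it equals $\rho\|x_J'''\|_1/m$ plus independent $\mathcal N(0,\sigma^2/m)$ noise.

By Gaussian concentration, every ramp equals $\mathbf 1[j=J]$, except with probability at most $Ne^{-c_0^2m/18}$. Expert outputs have norm at most $kN$. By (A3), this exceptional event contributes $o(1)$ to both the loss and the mean squared credit.

**Step 3: Lists rarely overflow.** Condition on everything except the blocks $x_j''$ with $j\ne J$. The expected number of other entries in any one list is at most
$$
\frac{2N}n\,\bar\Phi(s)\le\frac Bm\,E^{g-h-t+o(1)}=o(B/m).
$$
A list containing $J$ overflows only if it has at least $\lfloor B/(2m)\rfloor\ge B/(4m)$ other entries. This has conditional probability at most some $\varepsilon'\to0$.

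Let $C$ be the count from Lemma A.6 for the block $X''$. When $J\le N_1$ and the group is correct, let $C_0$ of these $C$ experts overflow; otherwise put $C_0=0$. Then
$$
\mathbb EC_0^2\le\mathbb E[CC_0]\le\varepsilon'\,\mathbb EC^2=o(M^2).
$$

**Step 4: Loss and credit.** Outside the exceptional event of Step 2, the output is $Y(C-C_0)/M$ when $J\le N_1$ and the group is correct. Otherwise it is zero. Lemmas A.5 and A.6 give
$$
\mathcal L\le1-N_1/N+o(1),\qquad \mathbb E\sum_{i\in T}|u_i|^2\le\frac{\mathbb EC}{M^2}+o(1)\le1+o(1).
$$
In particular, (A4) holds.

**Step 5: A linear router.** Give expert $(\nu,i)$ the logit $\epsilon\big(A(Wq')_\nu+q_i''\big)$. Give each unused expert the mean of these logits and an empty list. As $A\to\infty$, the top-$K$ set almost surely becomes that of Algorithm 1. For fixed $A$, the softmax gates over $T$ tend to $1/k$ as $\epsilon\downarrow0$. Outputs are bounded for each $E$, so dominated convergence provides finite $A$ and positive $\epsilon$ that change the loss and credit by $o(1)$.

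If $r_*<0$, the loss tends to zero. Otherwise let $c\downarrow\sigma^2/\rho^2$ and $h\downarrow h_*$ along a diagonal sequence. Then $ch\to r_*$, so $\limsup\mathcal L\le\mathcal L_*$. Part (1) gives the matching lower bound. ∎
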